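# On the Global Linear Convergence of the Proximal Gradient Method for Trace Norm Regularization: A Sharp Smoothed Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Hou, Zhou, So and Luo stated that trace norm–regularized problems with a structured loss have a local Lipschitzian error bound, so that the proximal gradient method (PGM) is asymptotically linearly convergent. The bound was later found to fail on some instances. Its known repairs impose conditions on the unknown solution and give no a priori control of the rate. In this paper, we show that a small amount of Gaussian noise in the data matrix suffices, for an arbitrary nonnegative convex loss with Lipschitz gradient. With probability at least $1-\delta$, the error bound holds on a whole level set, and the PGM converges Q–linearly from its first iteration. The constants are explicit and polynomial in the dimensions, the inverse noise level and $1/\delta$. No strict complementarity, curvature or sample size condition is needed. We also show that the rate is optimal up to an absolute constant.

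## 1 Introduction

Many models for multi–task learning, matrix classification and matrix regression encourage low rank by solving

$$\min_{X\in\mathbb R^{m\times n}}\{F(X)=f(X)+\tau\|X\|_*\},\tag{1}$$

where $f$ is a convex loss, $\|X\|_*$ is the sum of the singular values of $X$, and $\tau>0$. A standard algorithm for (1) is the proximal gradient method (PGM). Its general guarantee is sublinear, yet it is often observed to converge linearly when $f$ is far from strongly convex.

Hou, Zhou, So and Luo [15] proposed an explanation for losses $f(X)=h(\mathcal A(X))$, where $\mathcal A$ is linear and $h$ is smooth and strongly convex on compact sets. They stated a local Lipschitzian error bound and deduced asymptotic linear convergence by the method of Luo and Tseng [16]. Zhou and So [21] then reported a flaw in the proof and gave a counterexample to the bound. They also proved the bound under strict complementarity, an assumption that recent analyses still use [18]. Other sufficient conditions appear in [9], and quadratic growth at a unique solution is characterized in [13].

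These results leave open how fast the PGM is on a typical instance. For semi–algebraic problems, strict complementarity and quadratic growth hold after almost every linear perturbation [11], but this does not bound the constants. Explicit constants, as in [10], involve spectral gaps and restricted singular values at the unknown solution. The global rates of [1] require restricted strong convexity, hence enough samples, and hold up to a statistical tolerance.

In this paper, we answer the question in the smoothed analysis model of Spielman and Teng [19]. An adversary chooses the loss, the parameter $\tau$ and an $m\times N$ data matrix $A_0$. Each entry of the matrix then receives Gaussian noise of variance $\sigma^2$. We show that, with probability at least $1-\delta$, the PGM started at zero reduces its optimality gap by a factor $\epsilon$ within

$$O\left(\left[1+\frac{Lf(0)}{\tau^2}\cdot\frac{\sqrt m}{\delta}\left(\frac{\|A_0\|}{\sigma}+\sqrt{m+N}\right)\right]\log\frac1\epsilon\right)$$

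iterations, where $L$ is the Lipschitz constant of $\nabla f$. To the best of our knowledge, this is the first polynomial smoothed bound on the linear rate of the PGM for (1). It also implies that the statements of [15] are true for almost every $\mathcal A$, even when $h$ is merely convex and smooth. By the counterexample in [21], an exceptional set cannot be avoided. The closest smoothed analyses that we know concern error bounds for zero–sum matrix games [2], which are polyhedral, and the landscape of factorized semidefinite programs [6].

The key to our analysis is to replace the trace norm by a concave log–determinant penalty. A global minimizer of this nonconvex problem also solves a trace norm problem with slightly different data, and the concavity turns into quadratic growth there. We show that this change of data loses little probability mass, so that most data have quadratic growth.

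Several ingredients are borrowed. The variational form of the trace norm is standard [3], and Fazel, Hindi and Boyd [14] linearized the log–determinant to obtain weighted trace penalties. Measuring a set of contact points is the idea behind the Alexandrov–Bakelman–Pucci estimate and Jensen's lemma [8]. The outcome is a continuous relative of the winner gap bounds in [5].

## 2 Preliminaries

### 2.1 Basic Setup

We write $\|\cdot\|$ for the spectral norm and $|X|=(XX^T)^{1/2}$, so that $\operatorname{tr}|X|=\|X\|_*$. We consider losses of the form

$$f(X)=g(A^TX),\qquad A\in\mathbb R^{m\times N}.\tag{2}$$

**Assumption 2.1**

(a) *The function $g:\mathbb R^{N\times n}\to[0,\infty)$ is convex.*

(b) *We have $A=A_0+\sigma G$, where $A_0$ is fixed, $\sigma>0$, and $G$ has independent standard normal entries.*

The size of the data relative to the noise is measured by

$$\Gamma=\frac{\|A_0\|}{\sigma}+2\sqrt{\max\{m,N\}}.$$

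Every loss $h(\mathcal A(X))$ has the form (2). Indeed, if $\mathcal A(X)=(\langle A_i,X\rangle)_{i=1}^p$, take $A=[A_1\ \cdots\ A_p]$ and $N=np$. Then $\langle A_i,X\rangle$ is the trace of the $i$–th block of $A^TX$.

The form (2) can also preserve the structure of $\mathcal A$. In multi–task learning, $f(X)=\sum_{i=1}^N\ell(a_i^TXe_{t(i)},y_i)$, where $t(i)$ is the task of the $i$–th example. With $A=[a_1\ \cdots\ a_N]$, only the feature vectors are perturbed. Besides the square and logistic losses, we allow the Huber and squared hinge losses, which the assumptions of [15, 21] exclude.

We use two standard Gaussian facts [7, 20]. An $a\times b$ standard Gaussian matrix has expected spectral norm at most $\sqrt a+\sqrt b$. A $1$–Lipschitz function of a standard Gaussian vector has variance at most $1$.

### 2.2 Some Facts about the Trace Norm

Since $F$ is continuous and $F(X)\ge\tau\|X\|_*$, the optimal value $v^*=v^*(A)$ is attained, and $v^*\le g(0)$. For an $m\times m$ matrix $Y\succeq0$, define

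$$\varphi_A(Y)=\min_{V\in\mathbb R^{m\times n}}\left\{g(A^TY^{1/2}V)+\frac\tau2\|V\|_F^2\right\},\qquad \Phi_A(Y)=\varphi_A(Y)+\frac\tau2\operatorname{tr}Y.$$

**Proposition 2.2** *Under Assumption 2.1(a), the following hold for every $A$.*

(a) *The function $\varphi_A(Y)$ is nonnegative and jointly continuous in $(A,Y)$. Moreover, $\varphi_{BA}(Y)=\varphi_A(B^TYB)$ for all $B\in\mathbb R^{m\times m}$.*

(b) *We have $\Phi_A(|X|)\le F(X)$ for all $X$, and $\min_{Y\succeq0}\Phi_A(Y)=v^*$.*

(c) *There is a matrix $S$ with $\|S\|\le1$ such that*

$$\big\|X-|X|S\big\|_F^2\le\frac{2\|X\|}{\tau}\,(F(X)-v^*)\quad\text{for all }X.$$

**Proof.** (a) The minimization can be restricted to the compact set $\{V:\tau\|V\|_F^2\le2g(0)\}$, which gives continuity. By the polar decomposition, $B^TY^{1/2}=(B^TYB)^{1/2}O$ for an orthogonal matrix $O$, which can be absorbed into $V$.

(b) Write $X=|X|P$ with $\|P\|\le1$. The choice $V=|X|^{1/2}P$ gives the first claim. Since $\|Y^{1/2}V\|_*\le(\operatorname{tr}Y+\|V\|_F^2)/2$, we also have $\Phi_A\ge v^*$, and the second claim follows.

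(c) Let $X^*$ be optimal, and choose $S\in\partial\|X^*\|_*$ with $-\tau S\in\partial f(X^*)$. Then $\|S\|\le1$ and $\langle S,X^*\rangle=\|X^*\|_*$. By the convexity of $f$,

$$F(X)-v^*\ge\tau(\|X\|_*-\langle S,X\rangle).$$

On the other hand, $PP^T\preceq I$ and $SS^T\preceq I$ give

$$\big\||X|(P-S)\big\|_F^2\le\|X\|\cdot\big\||X|^{1/2}(P-S)\big\|_F^2\le2\|X\|\,(\|X\|_*-\langle S,X\rangle).\qquad\square$$

### 2.3 Proximal Gradient Method and the Residual Map

Suppose that $\nabla f$ is Lipschitz continuous with constant $L>0$, which may depend on $A$. Let $\operatorname{prox}_t$ be the proximity operator of $t\|\cdot\|_*$, and put $T_\alpha(X)=\operatorname{prox}_{\alpha\tau}(X-\alpha\nabla f(X))$. The PGM and the residual map of [15] are

$$X^{k+1}=T_{\alpha_k}(X^k),\qquad R(X)=T_1(X)-X.\tag{3}$$

We need two standard properties [4, Theorems 10.9 and 10.16]. First, $\|T_\alpha(X)-X\|_F$ is nondecreasing in $\alpha$. Second, for $0<\alpha\le1/L$ and all $X$ and $U$,

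$$F(T_\alpha(X))\le F(U)+\frac{\|U-X\|_F^2-\|U-T_\alpha(X)\|_F^2}{2\alpha}.\tag{4}$$

## 3 Main Results

Our main result is an error bound with explicit constants.

**Theorem 3.1 (Smoothed Error Bound for Trace Norm Regularization)** *Suppose that Assumption 2.1 holds. Fix $\zeta>0$ and $\delta\in(0,1)$, and put*

$$\mu=\frac{\delta\,\tau^2}{100\sqrt m\,\Gamma\,\zeta}.\tag{5}$$

*The following statements hold together with probability at least $\Pr(v^*\le\zeta)-\delta$, which equals $1-\delta$ when $\zeta\ge g(0)$.*

(a) *Problem (1) has a unique solution $X^*$, and*

$$F(X)-v^*\ge\mu\|X-X^*\|_F^2\quad\text{whenever }F(X)\le\zeta.\tag{6}$$

(b) *If $\nabla f$ is $L$–Lipschitz, then*

$$\|X-X^*\|_F\le\left(2+\frac{\max\{1,L\}}{\mu}\right)\|R(X)\|_F\quad\text{whenever }F(X)\le\zeta.$$

Part (b) does not require the residual to be small. Part (a) does not require differentiability, so it also covers the hinge and absolute losses.

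The passage from (6) to linear convergence and to part (b) is standard [12, 16]. We include it to record the constants.

**Theorem 3.2 (Global Linear Convergence of the Proximal Gradient Method)** *Suppose that (6) holds and that $\nabla f$ is $L$–Lipschitz. For every $X^0$ with $F(X^0)\le\zeta$, all step sizes $\alpha_k\in(0,1/L]$ and all $k\ge0$, the PGM satisfies*

$$\|X^{k+1}-X^*\|_F^2\le\frac{\|X^k-X^*\|_F^2}{1+2\alpha_k\mu},\tag{7}$$

$$F(X^{k+1})-v^*\le\left(1-\tfrac12\min\{1,\alpha_k\mu\}\right)(F(X^k)-v^*).\tag{8}$$

**Proof.** Taking $U=X=X^k$ in (4) shows that the objective values do not increase, so (6) applies to every iterate. Taking $U=X^*$ and applying (6) at $X^{k+1}$ gives (7).

Now take $U=X^k+t(X^*-X^k)$ with $t=\min\{1,\alpha_k\mu\}$. Convexity and (6) give

$$F(X^{k+1})-v^*\le\left(1-t+\frac{t^2}{2\alpha_k\mu}\right)(F(X^k)-v^*),$$

which implies (8). $\square$

The choices $X^0=0$, $\zeta=g(0)$ and $\alpha_k=1/L$ yield the iteration bound in Section 1. (If $g(0)=0$, then $X^0=0$ is already optimal.) We can also recover the statements of [15] outside a null set, without any curvature assumption on $h$.

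**Corollary 3.3** *Let $h:\mathbb R^p\to\mathbb R$ be convex with Lipschitz gradient, and let $\tau>0$. The following holds for Lebesgue–almost every linear operator $\mathcal A$. If (1) with $f=h\circ\mathcal A$ has a solution, then the solution is unique, and for every $\zeta\ge v^*$ the conclusions of Theorems 3.1 and 3.2 hold with some $\mu>0$.*

**Proof.** For $j=1,2,\ldots$, let $F_j$ be the objective with $h$ replaced by $h_j=\max\{h+j,0\}$. Apply Theorem 3.1(a) with $\zeta=h_j(0)+1$ and let $\delta\to0$. Outside a null set of operators, every $F_j$ has a unique minimizer and grows quadratically near it.

If $X^*$ minimizes $F$, then $F_j=F+j$ near $X^*$ for large $j$. Hence $X^*$ minimizes $F_j$, and $F$ grows quadratically near $X^*$. By convexity, $F$ grows at least linearly farther away. Its level sets are therefore bounded, and (6) holds on each of them with some $\mu>0$. The remaining conclusions use only (6). $\square$

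Theorem 3.1 also applies to random design regression without any added perturbation. Let $A_1,\ldots,A_p$ have independent standard normal entries, and let $b_i=\langle A_i,X^\circ\rangle+\nu w_i$, where $\nu>0$ and the $w_i$ are independent standard normal variables. Given $b$, the matrix $A=[A_1\ \cdots\ A_p]$ is Gaussian with covariance at least $\sigma^2I$, where $\sigma^2=\nu^2/(\nu^2+\|X^\circ\|_F^2)$. We may therefore write $A=A_0+\sigma G$ with $G$ independent of $(A_0,b)$, and Jensen's inequality gives $\mathbb E\|A_0\|\le\mathbb E\|A\|$.

For fixed $\mu$, the number $\delta$ in (5) is linear in $\Gamma$. Conditioning on $(A_0,b)$ and averaging thus shows that Theorem 3.1 holds for $f(X)=\|\mathcal A(X)-b\|_2^2/2$, with $\Gamma$ replaced by $4\sqrt{\max\{m,np\}}/\sigma$. There is no condition on $p$, on $\tau$ or on the rank of $X^\circ$.

By (7), the PGM with step size $1/L$ halves its distance to $X^*$ every $O(1+L/\mu)$ iterations. Neither this count nor (5) can be improved in general.

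**Theorem 3.4 (Sharpness)** *There are absolute constants $c>0$ and $m_0$ with the following property. Let $m=n=N\ge m_0$, $A_0=I$, $\tau=1$, $\zeta=2$ and $\delta\in(0,1/4]$. For every sufficiently small $\sigma$, there is a nonnegative convex $g$ with Lipschitz gradient such that, with probability at least $\delta$, some $X^0\ne X^*$ with $F(X^0)\le\zeta$ satisfies both of the following, where $\mu$ is given by (5).*

(a) *We have $F(X^0)-v^*\le(\mu/c)\|X^0-X^*\|_F^2$.*

(b) *Started at $X^0$ with any step sizes in $(0,1/L]$, the PGM needs at least $cL/\mu$ iterations to halve its distance to $X^*$.*

We prove Theorem 3.1 in Section 4 and Theorem 3.4 in Section 5.

## 4 Proof of the Error Bound

For a symmetric matrix $E\succ-I$, let

$$\omega(E)=\operatorname{tr}E-\log\det(I+E).$$

We have $\omega(E)>0$ unless $E=0$. Since $t-\log(1+t)\ge t^2/3$ on $(-1,1/2]$, we also have

$$\omega(E)\ge\|E\|_F^2/3\quad\text{whenever }-I\prec E\preceq I/2.\tag{9}$$

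Throughout this section, put

$$\rho=\frac{10\zeta}{9\tau},\qquad r=\frac{\delta}{6\sqrt m\,\Gamma}\le\frac1{12},\qquad\lambda=\frac r{2\rho}.$$

Let $\mathcal G$ be the set of matrices $A$ for which there exists $\bar Y\succeq0$ with $\operatorname{tr}\bar Y\le2\rho$ and

$$\Phi_A(Y)-\Phi_A(\bar Y)\ge\frac{\tau}{2\lambda}\,\omega\big(\lambda(Y-\bar Y)\big)\quad\text{for all }Y\succeq0.\tag{10}$$

The right–hand side is well defined because $\lambda\bar Y\preceq rI$. The set $\mathcal G$ is closed, by Proposition 2.2(a) and compactness. The main step is to show that it is large.

**Lemma 4.1** *Under Assumption 2.1, $\Pr(A\in\mathcal G)\ge\Pr(v^*<\tau\rho)-\delta$.*

We first deduce the theorem from the lemma.

**Proof of Theorem 3.1.** Since $\zeta<\tau\rho$, it suffices to prove (a) and (b) for $A\in\mathcal G$.

By (10), $\bar Y$ is the unique minimizer of $\Phi_A$. Proposition 2.2(b) then gives $\Phi_A(\bar Y)=v^*$, and $|X^*|=\bar Y$ for every solution $X^*$. By Proposition 2.2(c), every solution equals $\bar YS$, so the solution is unique.

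Let $F(X)\le\zeta$ and $\Delta=F(X)-v^*$. Then $\|X\|\le\|X\|_*\le\rho$, so (9) applies to $\lambda(|X|-\bar Y)$. Hence

$$\Delta\ge\Phi_A(|X|)-\Phi_A(\bar Y)\ge\frac{\tau r}{12\rho}\big\||X|-\bar Y\big\|_F^2.$$

Together with Proposition 2.2(c), this yields

$$\|X-X^*\|_F\le\big\|X-|X|S\big\|_F+\big\||X|-\bar Y\big\|_F\le\left(\sqrt{2r}+\sqrt{12}\right)\sqrt{\frac{\rho\Delta}{\tau r}}.$$

Since $r\le1/12$, we have $(\sqrt{2r}+\sqrt{12})^2\le15$. As $15\rho/(\tau r)=1/\mu$, part (a) follows.

For (b), let $\alpha=\min\{1,1/L\}$ and $x=2\alpha\mu$. By (7), the triangle inequality and the monotonicity in Section 2.3,

$$\left(1-(1+x)^{-1/2}\right)\|X-X^*\|_F\le\|T_\alpha(X)-X\|_F\le\|R(X)\|_F.$$

The reciprocal of the factor on the left is $(1+x+\sqrt{1+x})/x\le2+2/x$. This proves (b). $\square$

### 4.1 Proof of Lemma 4.1

We may assume that $N\ge m$. Otherwise, append zero columns to $A_0$ and independent Gaussian columns to $G$, and let $g$ ignore the new rows of $A^TX$. This changes neither $f$ nor $\Gamma$.

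The next proposition reduces the lemma to a question about the density of $A$. It is not specific to Gaussian noise.

**Proposition 4.2** *Let $\pi$ be a continuous probability density on $\mathbb R^{m\times N}$, and define*

$$\pi_r(A)=\min\left\{\det(I+H)^{N-m-1}\,\pi\big((I+H)A\big):H\succeq0,\ \operatorname{tr}H\le r\right\}.$$

*Then*

$$\int_{\mathcal G}\pi(A)\,dA\ge\int_{\{v^*<\tau\rho\}}\pi_r(A)\,dA.$$

#### 4.1.1 Moving the Data into $\mathcal G$

We prove Proposition 4.2 in four steps.

*Step 1: Polar coordinates.* For a measurable function $u\ge0$, let $\bar u(A)$ be the average of $u(OA)$ over the orthogonal $m\times m$ matrices $O$. Then $\int u=\int\bar u$. The polar integration formula [17, Theorem 2.1.14] therefore gives

$$\int u(A)\,dA=c_{m,N}\int\!\!\int_{\Sigma\succ0}\bar u(\Sigma^{1/2}Q)\,\det(\Sigma)^{(N-m-1)/2}\,d\Sigma\,dQ.\tag{11}$$

Here $c_{m,N}>0$ is a constant, $d\Sigma$ is Lebesgue measure on symmetric matrices, and $dQ$ is the uniform measure on the $m\times N$ matrices with orthonormal rows.

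By Proposition 2.2(a,b), both $\mathcal G$ and $v^*$ are invariant under $A\mapsto OA$. Fix $Q$, and put

$$w(\Sigma)=\det(\Sigma)^{(N-m-1)/2}\,\bar\pi(\Sigma^{1/2}Q).$$

Define $w_r$ in the same way from $\pi_r$, and let

$$\mathcal S=\{\Sigma\succ0:\Sigma^{1/2}Q\in\mathcal G\},\qquad\mathcal D=\{C\succ0:v^*(C^{1/2}Q)<\tau\rho\}.$$

By (11), $w$ is integrable for almost every $Q$, and it suffices to show for each such $Q$ that

$$\int_{\mathcal S}w\ge\int_{\mathcal D}w_r.\tag{12}$$

*Step 2: Reduction to finitely many candidates.* Write $\varphi=\varphi_Q$. For $A=\Sigma^{1/2}Q$, make the substitutions $K=\Sigma^{1/2}Y\Sigma^{1/2}$ and $\bar K=\Sigma^{1/2}\bar Y\Sigma^{1/2}$. By Proposition 2.2(a),

$$\Phi_A(Y)=\varphi(K)+\frac\tau2\operatorname{tr}(\Sigma^{-1}K).\tag{13}$$

The trace terms in (10) cancel, and that inequality becomes

$$\varphi(K)+\frac\tau{2\lambda}\log\det\big(\Sigma+\lambda(K-\bar K)\big)\ge\varphi(\bar K)+\frac\tau{2\lambda}\log\det\Sigma.\tag{14}$$

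Let $K_1,K_2,\ldots$ be distinct and dense in the positive semidefinite cone. Let $\mathcal S_j$ be the set of $\Sigma\succ0$ for which some $\bar K\succeq0$ with $\operatorname{tr}(\Sigma^{-1}\bar K)\le2\rho$ satisfies (14) for $K=K_1,\ldots,K_j$. These sets are closed in the positive definite cone and decrease with $j$. For fixed $\Sigma$, the admissible matrices $\bar K$ form nested compact sets. By continuity and density, $\bigcap_j\mathcal S_j=\mathcal S$.

Similarly, by (13) and Proposition 2.2(b), the open sets

$$\mathcal D_j=\left\{C\succ0:\min_{i\le j}\left[\varphi(K_i)+\frac\tau2\operatorname{tr}(C^{-1}K_i)\right]<\tau\rho\right\}$$

increase to $\mathcal D$. Since $w$ is integrable, (12) will follow once we show that $\int_{\mathcal S_j}w\ge\int_{\mathcal D_j}w_r$ for every $j$.

*Step 3: A volume–preserving map.* For $C\in\mathcal D_j$, let $\bar K(C)$ be the first of $K_1,\ldots,K_j$ that minimizes

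$$\varphi(K)+\frac\tau{2\lambda}\log\det(C+\lambda K)$$

over these $j$ matrices. Define

$$\Theta(C)=C+\lambda\bar K(C).$$

Put $\Sigma=\Theta(C)$ and $\bar K=\bar K(C)$. Since $\Sigma+\lambda(K-\bar K)=C+\lambda K$, the choice of $\bar K$ says exactly that (14) holds for $K=K_1,\ldots,K_j$.

Now read (14) in the form (10). Since $\omega$ is positive away from zero, $\bar K$ is the *unique* minimizer of (13) among $K_1,\ldots,K_j$. This has two consequences.

First, $\Sigma$ determines $\bar K$, and hence $C=\Sigma-\lambda\bar K$. Thus $\Theta$ is injective.

Second, since $\Sigma^{-1}\preceq C^{-1}$ and $C\in\mathcal D_j$, the value of (13) at $\bar K$ is less than $\tau\rho$. As $\varphi\ge0$, we get $\operatorname{tr}(\Sigma^{-1}\bar K)<2\rho$. Thus $\Theta(\mathcal D_j)\subseteq\mathcal S_j$.

The map $\Theta$ is a translation on each of the finitely many Borel sets $\{C:\bar K(C)=K_i\}$, and the images of these sets are disjoint. Therefore

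$$\int_{\mathcal S_j}w(\Sigma)\,d\Sigma\ge\int_{\mathcal D_j}w(\Theta(C))\,dC.\tag{15}$$

*Step 4: Comparing densities.* With $C$ and $\Sigma$ as above, define $H\succeq0$ by $(I+H)^2=C^{-1/2}\Sigma C^{-1/2}$. The inverse of this matrix is similar to $\Sigma^{-1/2}C\Sigma^{-1/2}=I-\lambda\bar Y$. Hence the eigenvalues of $H$ are $(1-x_i)^{-1/2}-1$, where the $x_i$ are the eigenvalues of $\lambda\bar Y$. We have $\sum_ix_i\le2\lambda\rho=r$, and $(1-x)^{-1/2}\le1+x$ on $[0,1/2]$. It follows that $\operatorname{tr}H\le r$.

The matrices $\Sigma^{1/2}$ and $(I+H)C^{1/2}$ have the same Gram matrix $\Sigma$, so they differ by an orthogonal factor on the left. Also, $\det\Sigma=\det C\cdot\det(I+H)^2$. With $A'=C^{1/2}Q$, we obtain

$$w(\Sigma)=\det(C)^{(N-m-1)/2}\int\det(I+H)^{N-m-1}\,\pi\big((I+OHO^T)\,OA'\big)\,dO\ \ge\ w_r(C),$$

because $OHO^T$ is admissible in the definition of $\pi_r(OA')$. Together with (15), this proves Proposition 4.2. $\square$

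#### 4.1.2 Completing the Proof

Let $\pi$ be the density of $A=A_0+\sigma G$, and let $H\succeq0$ satisfy $\operatorname{tr}H\le r$. Then

$$\log\frac{\pi((I+H)A)}{\pi(A)}=-\frac{\langle H,GA_0^T\rangle}{\sigma}-\langle H,GG^T\rangle-\frac{\|HA\|_F^2}{2\sigma^2}.$$

Since $\operatorname{tr}H-r^2/2\le\log\det(I+H)\le r$, we also have

$$(N-m-1)\log\det(I+H)\ge N\operatorname{tr}H-\frac{Nr^2}2-(m+1)r.$$

Add these two relations, and combine $N\operatorname{tr}H$ with $-\langle H,GG^T\rangle$. This gives $\pi_r(A)\ge e^{-\Psi}\pi(A)$, where

$$\Psi=r\left(\frac{\|GA_0^T\|}\sigma+(\|G\|^2-N)_++m+1\right)+\frac{r^2}2\left(\frac{\|A\|^2}{\sigma^2}+N\right)\ge0.$$

We bound $\mathbb E\Psi$ using the Gaussian facts from Section 2.1.

- The rows of $A_0$ lie in an $m$–dimensional subspace, on which $G$ acts as an $m\times m$ Gaussian matrix. Hence $\mathbb E\|GA_0^T\|\le2\sqrt m\,\|A_0\|$.
- The variable $z=(\|G\|-\sqrt N)_+$ is at most $\sqrt m+\big|\|G\|-\mathbb E\|G\|\big|$, so $\mathbb Ez^2\le4m$. Hence $\mathbb E(\|G\|^2-N)_+=\mathbb E(2\sqrt Nz+z^2)\le4\sqrt{mN}+4m$.
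- We have $\mathbb E\|A\|^2/\sigma^2+N\le\Gamma^2+1+N\le2\Gamma^2$.

Since $m\le N$, these estimates give

$$\mathbb E\Psi\le5r\sqrt m\,\Gamma+r^2\Gamma^2=\frac{5\delta}6+\frac{\delta^2}{36m}\le\delta.$$

By Proposition 4.2 and $e^{-\Psi}\ge1-\Psi$,

$$\Pr(A\in\mathcal G)\ge\mathbb E\left[\mathbf 1_{\{v^*<\tau\rho\}}e^{-\Psi}\right]\ge\Pr(v^*<\tau\rho)-\delta.$$

This proves Lemma 4.1. $\square$

## 5 Sharpness of the Bounds

We first prove Theorem 3.4. We then give two examples that explain why the data matrix is perturbed.

**Proof of Theorem 3.4.** By the standard packing bound for the sphere, there are exponentially many (in $m$) unit vectors $u_j\in\mathbb R^m$ with $|\langle u_i,u_j\rangle|\le1/2$ for $i\ne j$. The matrices $E_j=u_ju_j^T$ satisfy $\|E_j\|_F=1$, $\langle E_i,E_j\rangle\ge0$ and $\|E_i-E_j\|_F^2\ge3/2$ for $i\neq j$.

Let $M$ and $M'$ be the largest and second largest of the numbers $\langle G,E_j\rangle$. Sudakov's inequality [20] states that the expected maximum of $J$ centered jointly Gaussian variables at mutual $L^2$–distance at least $1$ is at least an absolute constant times $\sqrt{\log J}$. Hence $\beta=\mathbb EM\ge c_1\sqrt m$ for an absolute constant $c_1>0$. Choose $m_0$ so that $\beta\ge6$.

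*A near tie is likely enough.* Put $s=8\delta/\beta\le1$ and $q=\Pr(M-M'\le s)$. We claim that $q\ge2\delta$.

On the event $\{M-M'>s\}$, map $G$ to $G-sE_j$, where $j$ is the maximizing index. This index is unchanged by the map, so the map is an injective piecewise translation. It multiplies the Gaussian density by $e^{sM-s^2/2}$. Using $e^x\ge1+x$ and $\mathbb E|M-\beta|\le1$, we get

$$1\ge\mathbb E\left[\mathbf 1_{\{M-M'>s\}}e^{sM-s^2/2}\right]\ge1-q+s\left((1-q)\beta-\frac32\right).$$

If $q\le1/2$, this gives $q\ge s\beta/4=2\delta$. If $q>1/2$, the claim holds because $\delta\le1/4$.

*The instance.* Choose $t$ with $\Pr(\|G\|>t)\le\delta$, and let

$$\sigma\le\min\left\{\frac1{2t},\frac s{5t^2},\frac1{2\sqrt m}\right\}.$$

Let $\mathcal C$ be the convex hull of the $E_j$, and define

$$g(Z)=\frac m{\sigma s}\operatorname{dist}(Z,\mathcal C)^2.$$

With probability at least $\delta$, we have both $M-M'\le s$ and $\|G\|\le t$. We work on this event. The matrix $B=A^{-T}$ then satisfies $\|B\|\le2$ and $\|B-I+\sigma G^T\|\le2\sigma^2t^2$.

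Given $X$, let $C$ be the projection of $A^TX$ onto $\mathcal C$, and let $d=\|A^TX-C\|_F$. Then $\|X\|_*\ge\operatorname{tr}(BC)-2\sqrt m\,d$. Since $C\succeq0$ has trace one,

$$F(X)\ge\frac{md^2}{\sigma s}-2\sqrt m\,d+\operatorname{tr}(BC)\ge-\sigma s+1-\sigma M-2\sigma^2t^2.$$

On the other hand, $X_j=BE_j$ has zero loss, so $F(X_j)=\|Bu_j\|_2\le2$ and

$$F(X_j)\le\|u_j-\sigma G^Tu_j\|_2+2\sigma^2t^2\le1-\sigma\langle G,E_j\rangle+\tfrac52\sigma^2t^2.$$

For the two indices attaining $M$ and $M'$, it follows that $F(X_j)-v^*\le3\sigma s$. These two points are at distance at least $\sqrt{3/2}/\|A\|\ge4/5$ from each other. The solution $X^*$ is almost surely unique by Theorem 3.1. Hence one of the two points, which we call $X^0$, satisfies

$$\|X^0-X^*\|_F\ge\frac25,\qquad F(X^0)-v^*\le\frac{24\sigma\delta}{c_1\sqrt m}\le c_2\mu.$$

Here $c_2$ is an absolute constant, because $\Gamma\le2/\sigma$. This proves (a).

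By (4) with $U=X$, each iteration decreases $F$ by at least $(L/2)\|X^{k+1}-X^k\|_F^2$. The Cauchy–Schwarz inequality then gives $\|X^k-X^0\|_F^2\le2kc_2\mu/L$. Halving the distance to $X^*$ requires $\|X^k-X^0\|_F\ge1/5$, and hence $k\ge L/(50c_2\mu)$. This proves (b). $\square$

**Unperturbed Matrix Completion:** The following example is in the spirit of the one in [21]. Take $m=n=2$, $\tau=1$ and $f(X)=\frac12(X_{11}-2)^2+\frac12(X_{22}-1)^2$. We have $\|X\|_*\ge\operatorname{tr}X$, with equality exactly when $X\succeq0$. Hence the unique solution is $e_1e_1^T$, and $v^*=2$. At $X=(1,t)^T(1,t)$ we have $F(X)-v^*=t^4/2$, so (6) fails for all $\mu>0$ and $\zeta>2$.

Thus Theorem 3.1 cannot extend to every unperturbed matrix completion problem. With $A_0=I$, it covers instead the completion of $Z=A^TX$ under the randomly weighted penalty $\tau\|A^{-T}Z\|_*$, for every observation pattern.

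**Noise in the Responses Only:** Take $m=n=2$, $\tau=1$ and $f(X)=\frac12(X_{11}+(1-\epsilon)X_{22}-b)^2$ with $0<\epsilon\le1/2$. For every $b\in[2,3]$, the point $X^*=(b-1)e_1e_1^T$ is optimal. The point $\frac{b-1}{1-\epsilon}e_2e_2^T$ is at distance at least $1$ from $X^*$ and has optimality gap at most $4\epsilon$. Since $\epsilon$ is arbitrary, noise in $b$ alone cannot give a bound like (5).

## 6 Conclusion

We have shown that noise in the data matrix gives the trace norm–regularized problem a Lipschitzian error bound with explicit polynomial constants, for every smooth nonnegative convex loss. The PGM then converges linearly from its first iteration, at a rate that is optimal up to an absolute constant in the small–noise regime. The error bound and convergence theorem of [15] hold for almost every operator as a consequence. It remains open whether a comparable bound holds for unweighted matrix completion when the only randomness comes from the sampling pattern and the observation noise.
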